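# Node-Based Adaptive Optimization with a Boundary Layer: A Square-Root Limit for One Input and Possible Oscillation for Two

Claude

*Autonomous unpublished manuscript*

In this paper, we ask what the damped node-based adaptive algorithm of Liu, Jiang, Zhang, and Mei computes when its signum function is implemented with a fixed boundary layer. The agents are stable linear systems on a connected undirected graph. The costs are strongly convex, and their gradients are matched to the dynamics by bounded Lipschitz terms. For single-input agents, every solution converges to the unique point where the local gradients, each divided by the square root of its norm, balance with weights set by the damping. This point is independent of the graph, the initial data, and the layer width, and it is generally not the minimizer. For single-input quadratic costs with a common Hessian and equal damping ratios, the sharp approximation ratio is $9/8$. With two or more inputs, there are costs for which the consensus value oscillates forever from an open set of initial data.

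## 1. Introduction

Adaptive coupling gains allow a network to reach consensus without knowledge of its Laplacian spectrum. Node-based laws, which need one gain per agent, have been studied extensively for identical agents [1–3]. In [4], edge-based and node-based laws were designed for distributed optimization with linear agents. In [5], a damping term was added to both.

In optimization, the agents are not identical, and the gains influence the value on which they agree. In [6], a large common gain was shown to produce the average of the local vector fields. In [7], communication between adaptive gains was added to obtain the desired collective behavior. The closest work is [8], where an emergent equation was derived for scalar agents under node-wise funnel coupling, with a median solver as an application. Funnel gains are memoryless, whereas the gains of [5] accumulate the whole history of the disagreement. To our knowledge, the point selected by such gains has not been identified, even for scalar quadratic costs.

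This paper identifies it. With the ideal signum, the algorithm has a continuum of Filippov rest points (Remark 5), so we study its usual continuous implementation. Under Assumptions 1, 4, and 6 below, the results are as follows.

(i) For single-input agents, every solution converges to the unique root of

$$\sum_{i=1}^m\sqrt{1+\frac{\sigma_i}{\rho_i}}\;\frac{\nabla h_i(x)}{\sqrt{\|\nabla h_i(x)\|}}=0,\tag{1}$$

where $h_i$ are the local costs and $\sigma_i,\rho_i$ are the damping parameters. The gains divided by $\sqrt t$ have explicit limits. An analogous result holds for several inputs under a sign condition on the gradients.

(ii) For single-input quadratic costs with a common Hessian and equal damping ratios, the limit is an $\ell^{3/2}$ center. If each cost is normalized to have minimum zero, the total cost at the limit is at most $9/8$ of the optimum, and this is sharp.

(iii) With two or more inputs, convergence can fail. Thus one input is exactly the case in which all admissible problems converge.

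Sections 2 and 3 contain the preliminaries and the model. Section 4 proves consensus and describes the slow motion. Sections 5 and 6 prove (i)–(iii). Section 7 revisits the example of [5], and Section 8 concludes.

## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. Scalar functions act on vectors entrywise, $\operatorname{sign}0=0$, and quotients such as $g/\sqrt{\|g\|}$ are zero at $g=0$. The probability simplex in $\mathbb R^m$ is $\Sigma$. The graph $G$ has $m\ge2$ nodes, neighbor sets $N_i$, and Laplacian $L$.

**Assumption 1.** $G$ is undirected and connected.

**Lemma 2.** *If $X$ is locally absolutely continuous and $\dot X\le-cX+r$ almost everywhere, with $c>0$, then for $t\ge t_0$,*

$$X(t)\le e^{-c(t-t_0)}X(t_0)+\frac1{1-e^{-c}}\sup_{s\ge t_0}\int_s^{s+1}|r|.$$

This standard bound follows by splitting the variation-of-constants integral into unit intervals. The next inequality drives the convergence proof.

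**Lemma 3.** *Let $\kappa_i,\hat\kappa_i>0$ and $e_i,\hat e_i\in\mathbb R^q$, with $\sum_ie_i=\sum_i\hat e_i=0$. Put $\Delta_i=(\kappa_ie_i-\hat\kappa_i\hat e_i)/\max\{\kappa_i,\hat\kappa_i\}$. Then*

$$\sum_i\operatorname{sign}(\kappa_i-\hat\kappa_i)\big(\|e_i\|_1-\|\hat e_i\|_1\big)\le\sum_i\|\Delta_i\|_1-\Big\|\sum_i\Delta_i\Big\|_1.\tag{2}$$

*Proof.* We claim that the $i$th term on the left is at most $\|\Delta_i\|_1-\|e_i-\hat e_i-\Delta_i\|_1$. If $\kappa_i>\hat\kappa_i$, put $\lambda=\hat\kappa_i/\kappa_i$. Then $e_i=\lambda\hat e_i+\Delta_i$, so

$$\|e_i\|_1-\|\hat e_i\|_1\le\|\Delta_i\|_1-(1-\lambda)\|\hat e_i\|_1=\|\Delta_i\|_1-\|e_i-\hat e_i-\Delta_i\|_1.$$

The case $\kappa_i<\hat\kappa_i$ is symmetric. For equal gains, the claim reads $0\le\|\Delta_i\|_1$. Now sum over $i$ and use $\sum_i(e_i-\hat e_i-\Delta_i)=-\sum_i\Delta_i$. □

## 3. Problem Formulation

The agents are

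$$\dot y_i=By_i+Cu_i,\qquad y_i\in\mathbb R^l,\quad u_i\in\mathbb R^q,\tag{3}$$

and their task is to minimize $\sum_ih_i$.

**Assumption 4.** $C$ has rank $q$, and $Q=Q^T>0$ satisfies $QB+B^TQ<0$. Each $h_i$ is $\mu$-strongly convex, with $\mu>0$, and

$$\nabla h_i(y)=K\big(By+C\psi_i(y)\big),\tag{4}$$

where $K=K^T<0$ and $\psi_i$ is globally Lipschitz with entries bounded by $\eta$.

The matrix inequality and the form (4) are those of [5]. Put $P=C^TQ$ and $e_i=P\sum_{j\in N_i}(y_i-y_j)$, so that $\sum_ie_i=0$. The algorithm is

$$\begin{aligned}
u_i&=-\zeta_i\varphi(e_i)+\psi_i(y_i),\\
\dot\zeta_i&=\|e_i\|_1-\sigma_i(\zeta_i-\tilde\zeta_i),\qquad
\dot{\tilde\zeta}_i=\rho_i(\zeta_i-\tilde\zeta_i),
\end{aligned}\tag{5}$$

with $\sigma_i\ge0$, $\rho_i>0$, and $\zeta_i(0)\ge\tilde\zeta_i(0)>0$. In [5], $\varphi=\operatorname{sign}$.

*Remark 5.* Let $\varphi=\operatorname{sign}$, $q=1$, and $m\ge3$. At consensus, the Filippov set of $(\operatorname{sign}e_i)_i$ is the convex hull of the nonconstant vectors in $\{\pm1\}^m$, as in the sliding consensus example of [9]. This set is symmetric and spans $\mathbb R^m$, so it contains a ball about zero. Hence, for every $u\in\mathbb R$, the state $y_i=-B^{-1}Cu$ with sufficiently large $\zeta_i=\tilde\zeta_i$ is a rest point.

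The optimality assertion of [5, Theorem 9] therefore cannot hold for all Filippov solutions. Its proof refers to the edge-based case, where the coupling terms cancel in the network average. In (5) they do not.

**Assumption 6.** $\varphi$ is nondecreasing and Lipschitz, $\varphi(0)=0$, and $\varphi'(0)=1/\varepsilon$ for some $\varepsilon>0$.

Examples are $\operatorname{sat}(s/\varepsilon)$, $\tanh(s/\varepsilon)$, and $s/(|s|+\varepsilon)$. Linear coupling is also allowed.

For $a\in\Sigma$, let $x_a$ minimize $\sum_ia_ih_i$. Strong convexity gives

$$\mu\|x-x_a\|\le\Big\|\sum_ia_i\nabla h_i(x)\Big\|\qquad(x\in\mathbb R^l).\tag{6}$$

Taking $x=0$ and then $x=x_{a'}$ shows that $a\mapsto x_a$ is bounded and Lipschitz. Its image $\Omega$, the Pareto set, is compact.

Define $g_i=(KC)^+\nabla h_i$, where $(KC)^+$ is the Moore–Penrose left inverse. Subtracting $\sum_ja_j\nabla h_j(x_a)=0$ from (4) gives

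$$g_i(x_a)=\psi_i(x_a)-\sum_ja_j\psi_j(x_a),\qquad\nabla h_i(x_a)=KCg_i(x_a).\tag{7}$$

Finally, put

$$\theta_i=\frac{\rho_i}{\rho_i+\sigma_i},\quad
\kappa_i=\theta_i\zeta_i+(1-\theta_i)\tilde\zeta_i,\quad
d_i=\zeta_i-\tilde\zeta_i,\quad
a_i(t)=\frac{\kappa_i^{-1}}{\sum_j\kappa_j^{-1}}.$$

The gain equations become

$$\dot\kappa_i=\theta_i\|e_i\|_1,\qquad\dot d_i=\|e_i\|_1-(\sigma_i+\rho_i)d_i.\tag{8}$$

In particular, $d_i\ge0$ and $\zeta_i=\kappa_i+(1-\theta_i)d_i\ge\kappa_i\ge\kappa_i(0)>0$.

## 4. Consensus and Slow Motion

The same estimates are needed in two settings.

(I) One solution is fixed. We write $f=o(1)$ if $f(t)\to0$ as $t\to\infty$.

(II) A sequence of solutions of one system is given, along which, for all $i$,

$$\kappa_i(0)\to\infty,\qquad d_i(0)\to0,\qquad\|\zeta(0)\|\,\|y_i(0)-x_{a(0)}\|\to0.$$

We write $f=o(1)$ if $\sup_{t\ge0}\|f(t)\|\to0$ along the sequence.

In both settings, $f$ is *negligible* if $\int_t^{t+1}\|f\|=o(1)$, and $f\simeq f'$ means that $f-f'$ is negligible. Setting (II) is used only in Section 6.

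**Lemma 7.** *Under Assumptions 1, 4, and 6, solutions exist for all $t\ge0$. In both settings,*

$$y_i-x_{a(t)}=o(1),\qquad d_i=o(1),\qquad\kappa_ie_i\simeq\varepsilon g_i(x_{a(t)}).\tag{9}$$

*Proof.* Let $y,u,e,v,\Psi$ stack the vectors $y_i$, $u_i$, $e_i$, $v_i=\zeta_i\varphi(e_i)$, and $\psi_i(y_i)$. Thus $u=\Psi-v$. Bars denote averages over the agents. The positive constants $c,c_1,c_2,M$ do not depend on the solution.

*Step 1: the states agree.* Let $V=y^T(L\otimes Q)y$. Connectivity gives $\|e\|+\|y_i-\bar y\|\le M\sqrt V$, and

$$\dot V\le-cV+2e^Tu\le-cV+2\sum_ir_i,\qquad
r_i=\sum_{k=1}^q\big(\eta|e_{ik}|-\zeta_ie_{ik}\varphi(e_{ik})\big)_+.$$

Since $r_i\le\eta\|e_i\|_1$, the function $V$ is bounded. The gains and inputs therefore grow at most linearly, and solutions are global.

Each $r_i$ is negligible. If $\kappa_i$ is bounded in setting (I), then $e_i$, and hence $r_i$, is integrable by (8). Otherwise $1/\zeta_i=o(1)$. For any $\delta>0$, we have $r_i\le q\eta\delta$ as soon as $\zeta_i|\varphi(\pm\delta)|\ge\eta$, so $r_i=o(1)$.

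Lemma 2 gives $V=o(1)$. By (8) and Lemma 2, all of $y_i-\bar y$, $e_i$, $d_i$, $\dot\zeta_i$, $\dot\kappa_i$, and $\dot a_i$ are $o(1)$.

*Step 2: the inputs agree.* Put $D=\big(u^T(L\otimes C^TQC)u\big)^{1/2}$, so that $\|u_i-u_j\|\le MD$. Since $\sum_ie_i=0$, each coordinate satisfies $\min_iv_{ik}\le0\le\max_iv_{ik}$. Thus $v$ is bounded in terms of its pairwise differences, and

$$\|u\|+\|v\|\le M(1+D).\tag{10}$$

For $Y=y^T(I_m\otimes Q)y$, it follows that

$$\dot Y\le-2c_1Y+c_2(1+D^2).$$

Let $\Phi(e_i)=\sum_k\int_0^{e_{ik}}\varphi$ and $W=\sum_i\zeta_i\Phi(e_i)-e^T\Psi$. Monotonicity gives $0\le\zeta_i\Phi(e_i)\le e_i^Tv_i$, so

$$-\eta\|e\|_1\le W\le\|e\|\,\|u\|.\tag{11}$$

In setting (II), $W(0)\to0$. Almost everywhere,

$$\dot W=-D^2-u^T(L\otimes PB)y+\sum_i\dot\zeta_i\Phi(e_i)-e^T\dot\Psi.$$

Here $(L\otimes PB)y=o(1)$ and $\|\dot\Psi\|\le M(\|y\|+\|u\|)$. Together with (10) and (11), this yields

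$$\dot W+c_1W\le-D^2+o(1)(1+D+\|y\|)\le-\tfrac12D^2+o(1)(1+Y).\tag{12}$$

Consequently, $U=Y+2c_2W$ satisfies

$$\dot U+c_1U\le-c_1Y+c_2+o(1)(1+Y)\le c_1+c_2.$$

The last inequality holds for large $t$ in setting (I). In setting (II), it holds for all $t$ once the index is large. Thus $U$ is bounded above. By (11), $Y$ is bounded, uniformly so in setting (II).

Now (11), (12), and Lemma 2 give $W=o(1)$. Integrating (12) over $[t,t+1]$ shows that $D^2$ is negligible. By Cauchy–Schwarz, $u_i\simeq\bar u$.

*Step 3: the common motion.* We have $\kappa_i/\zeta_i=1+o(1)$, $e_i=o(1)$, and $\varphi'(0)=1/\varepsilon$. Hence $\kappa_ie_{ik}/\varepsilon=(1+o(1))v_{ik}$. By (10) and Step 2,

$$\kappa_ie_i/\varepsilon\simeq v_i\simeq\psi_i(\bar y)-\bar u.\tag{13}$$

Multiply by $a_i$ and sum. The left side vanishes because $a_i\kappa_i$ does not depend on $i$. Therefore

$$\bar u\simeq\sum_ia_i\psi_i(\bar y),\qquad
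\dot{\bar y}\simeq K^{-1}\sum_ia_i\nabla h_i(\bar y).\tag{14}$$

Let $X=-(\bar y-x_a)^TK(\bar y-x_a)$. The vector $\bar y-x_a$ is bounded, and $\frac d{dt}x_{a(t)}=o(1)$ almost everywhere. So $\dot X\le-2\mu\|\bar y-x_a\|^2+r$ with $r$ negligible. Lemma 2 gives $\bar y-x_a=o(1)$. Equations (7), (13), and (14) complete the proof. □

## 5. Convergence of Node-Based Designs

Consider the equation

$$\sum_{i=1}^m\frac{g_i(x)}{\sqrt{\theta_i\|g_i(x)\|_1}}=0,\qquad x\in\Omega.\tag{15}$$

Call the problem *aligned* if, for all $x,x'\in\Omega$, the $m$ vectors $g_i(x)-g_i(x')$ lie in a common closed orthant.

**Theorem 8.** *Let Assumptions 1, 4, and 6 hold.*

*(a) If the states of a solution converge, their common limit solves (15).*

*(b) If the problem is aligned, then (15) has exactly one solution $x^\circ$, and every solution of (3), (5) satisfies*

$$\lim_{t\to\infty}y_i(t)=x^\circ,\qquad
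\lim_{t\to\infty}\frac{\zeta_i(t)}{\sqrt t}=z_i:=\sqrt{2\varepsilon\theta_i\|g_i(x^\circ)\|_1}.\tag{16}$$

*(c) Every problem with $q=1$ is aligned, and $x^\circ$ is then the unique root of (1) in $\mathbb R^l$. For any $q$, the problem is aligned if all differences $\psi_i-\psi_j$ are constant. It is also aligned if $C=I$, $K$ is diagonal, and each $h_i$ is a sum of functions of single coordinates.*

*Proof.* (a) By Lemma 7, the limit $x^\circ$ is common to all agents and lies in $\Omega$. Define $z_i$ as in (16). From (9) and

$$\frac d{dt}\kappa_i^2=2\theta_i\|\kappa_ie_i\|_1,\tag{17}$$

we obtain $\kappa_i/\sqrt t\to z_i$. If $z_i>0$, then (9) gives $t^{-1/2}\int_0^te_i\to2\varepsilon g_i(x^\circ)/z_i$. If $z_i=0$, then $\int_0^t\|e_i\|_1\le\kappa_i/\theta_i=o(\sqrt t)$. Summing and using $\sum_ie_i=0$ gives (15).

(b) For $\delta>0$, send $a\in\Sigma$ to the probability vector proportional to

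$$\Big(\big[\theta_i(\|g_i(x_a)\|_1+\delta)\big]^{-1/2}\Big)_{i=1}^m.$$

This map has a fixed point by Brouwer's theorem. Since $\sum_ia_ig_i(x_a)=0$, any accumulation point of the corresponding points $x_a$, as $\delta\to0$, solves (15).

Let $x^\circ$ be any solution of (15), with constants $z_i$. Fix a trajectory and $\delta>0$. For $t\ge1$, define

$$\hat\kappa_i=\begin{cases}z_i\sqrt t,&z_i>0,\\ \delta\sqrt t,&z_i=0,\end{cases}
\qquad\hat e_i=\frac{\varepsilon g_i(x^\circ)}{\hat\kappa_i}.$$

Equation (15) gives $\sum_i\hat e_i=0$. Moreover, $\dot{\hat\kappa}_i-\theta_i\|\hat e_i\|_1$ equals $0$ if $z_i>0$ and $\delta/(2\sqrt t)$ otherwise.

Take the Lyapunov function

$$R=\sum_i\theta_i^{-1}|\kappa_i-\hat\kappa_i|.$$

With $\Theta=\sum_i\theta_i^{-1}$, equation (8) and Lemma 3 give, almost everywhere,

$$\dot R\le\sum_i\|\Delta_i\|_1-\Big\|\sum_i\Delta_i\Big\|_1+\frac{\delta\Theta}{2\sqrt t}.$$

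By (9), there are negligible functions $r_i$ such that

$$\Delta_i=\frac{\varepsilon\big(g_i(x_{a(t)})-g_i(x^\circ)\big)+r_i}{\max\{\kappa_i,\hat\kappa_i\}}.$$

Without the $r_i$, these vectors lie in one orthant, where the 1-norm is additive. Hence

$$\dot R\le2\sum_i\frac{\|r_i\|_1}{\hat\kappa_i}+\frac{\delta\Theta}{2\sqrt t}.$$

Negligibility implies $\int_1^t\|r_i(s)\|_1s^{-1/2}ds=o(\sqrt t)$, so $\limsup R/\sqrt t\le\delta\Theta$. Letting $\delta\to0$ gives $\kappa_i/\sqrt t\to z_i$. The same limit holds for $\zeta_i$ because $d_i\to0$.

Next we show that $\sum_ia_i(t)g_i(x^\circ)\to0$. If all $z_i$ are positive, then $a_i(t)\to z_i^{-1}/\sum_jz_j^{-1}$, and (15) applies. If some $z_j=0$, then $a_i\le\kappa_j/\kappa_i\to0$ for every $i$ with $g_i(x^\circ)\ne0$.

By (6) and (7), $x_{a(t)}\to x^\circ$, and (9) gives $y_i\to x^\circ$. Since $x^\circ$ was an arbitrary solution of (15), that solution is unique.

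(c) Let $q=1$, and let $x\ne x'$ lie in $\Omega$. By (7) and strong convexity,

$$\big[(x-x')^TKC\big]\big(g_i(x)-g_i(x')\big)\ge\mu\|x-x'\|^2>0.$$

The first factor does not depend on $i$, so the problem is aligned. On $\Omega$ we have $\|\nabla h_i\|=\|KC\|\,|g_i|$, so (1) and (15) are equivalent there. Every root of (1) lies in $\Omega$, because either one gradient or a positive combination of the gradients vanishes at it.

If the differences $\psi_i-\psi_j$ are constant, the increments $g_i(x)-g_i(x')$ coincide by (7). In the separable case, the $k$th entry of every $g_i=K^{-1}\nabla h_i$ is a decreasing function of the $k$th coordinate alone. □

*Remark 9.* For aligned problems, shrinking the boundary layer does not reduce the bias, since $\varepsilon$ is absent from (15). Damping does not bound the gains: some gain grows like $\sqrt t$ unless all costs share a minimizer. Its effect on the limit is to give agent $i$ the weight $\sqrt{1+\sigma_i/\rho_i}$.

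The fixed-point form of (15) resembles iteratively reweighted least squares. Comparison with a self-similar solution in the 1-norm is an idea borrowed from nonlinear diffusion [10].

*Remark 10.* Theorem 8 covers the scalar system $\dot y_i=-h_i'(y_i)-\zeta_i\varphi(e_i)$, with $P=1$, for arbitrary strongly convex costs with locally Lipschitz derivatives. Indeed, the states stay in any compact interval containing the initial states and all local minimizers. Extend each $h_i$ outside this interval with second derivative $1$. Assumption 4 then holds with $B=K=-1$ and $C=Q=1$.

We now measure the loss caused by the bias. Let $F=\sum_i(h_i-\min h_i)$.

**Theorem 11.** *Under Assumptions 1, 4, and 6, suppose that $q=1$, the $\psi_i$ are constants, and the $\theta_i$ are equal. Then*

$$x^\circ=-B^{-1}Cu^\circ,\qquad u^\circ=\arg\min_{u\in\mathbb R}\sum_i|u-\psi_i|^{3/2},$$

*and $F(x^\circ)\le\frac98\min F$. No smaller constant is valid for all $m$.*

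*Proof.* Put $b=-B^{-1}C$. Then

$$x_a=b\sum_ia_i\psi_i,\qquad g_i(bu)=\psi_i-u,\qquad F(bu)=\tfrac12\,b^TKBb\sum_i(u-\psi_i)^2.$$

Thus (15) is the optimality condition for $u^\circ$, whereas $F$ is minimized at $b\bar\psi$.

Write $\psi_i-u^\circ=s_i|s_i|$, and let $\langle\cdot\rangle$ denote the average over $i$. Equation (15) says that $\langle s\rangle=0$. If all $s_i$ vanish, there is nothing to prove. Otherwise,

$$\frac{\min F}{F(x^\circ)}=1-\frac{\langle s|s|\rangle^2}{\langle s^4\rangle}.\tag{18}$$

By scaling and reflection, assume $\langle s^4\rangle=12$ and $\langle s|s|\rangle\ge0$. Let $s_\pm=1\pm\sqrt3$. For $\pm s\ge0$, expansion shows that

$$s^4-12\sqrt3\,s|s|+32s+12=(s-s_\pm)^2\big(s^2+2s_\pm s+3s_\mp^2\big)\ge0.$$

Averaging gives $\langle s|s|\rangle\le2/\sqrt3$, so (18) is at least $8/9$.

For sharpness, let a fraction $p$ of the $s_i$ equal $1-p$, and let the rest equal $-p$. With $v=p(1-p)$, the last quotient in (18) is $v(1-4v)/(1-3v)$. It tends to $1/9$ along rational $p$ with $v\to1/6$. □

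## 6. Oscillation of Multi-Input Designs

The alignment condition cannot be dropped from Theorem 8(b).

**Theorem 12.** *For every $q\ge2$, there exist $m$, $B$, and smooth costs satisfying Assumption 4 with $l=q$ and $C=Q=-K=I$, with the following property. Take any connected undirected graph on $m$ nodes, any $\varphi$ satisfying Assumption 6, and any damping parameters with equal $\theta_i$. Then there are $n\ge1$ and a nonempty open set of initial data whose solutions satisfy*

$$|y_{i1}(t)-\cos\omega(t)|\le\frac12,\qquad\frac1{2(t+n)}\le\dot\omega(t)\le\frac2{t+n}\tag{19}$$

*for all $i$ and $t\ge0$, with a phase $\omega$ depending on the solution. The agents reach consensus, but their states do not converge.*

*Proof.* We treat $q=2$. For larger $q$, add half the squared norm of the extra coordinates to every cost. The corresponding entries of $x_a$ and $g_i(x_a)$ vanish, and the argument is unchanged.

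The idea is to let the second gradient component drive the gains, while the gains determine the first coordinate.

*Step 1: an attracting curve.* Let $T:\mathbb R\to\mathbb R^3$ be smooth and compactly supported, with

$$T(\alpha)=(\alpha,\ 2\alpha^2-1,\ 4\alpha^3-3\alpha)\qquad(|\alpha|\le1).$$

The closed curve with components

$$\gamma_k(\tau)=(1+k^2)^{-1/2}\cos(k\tau-\arctan k),\qquad k=1,2,3,$$

satisfies $\gamma'=T(\cos\tau)-\gamma$.

This curve is embedded. Suppose that $\gamma(\tau_1)=\gamma(\tau_2)$ with $\tau_1\not\equiv\tau_2$ modulo $2\pi$. The first component forces $\tau_1+\tau_2\equiv\pi/2$. Since $k\pi/2\not\equiv2\arctan k$ for $k=2,3$, the other components force $2(\tau_1-\tau_2)\equiv3(\tau_1-\tau_2)\equiv0$, a contradiction. Also, $\gamma_1'$ vanishes only at $\pi/4$ modulo $\pi$, where $\gamma_2'\ne0$.

For small $\delta>0$, each point of the closed $\delta$-neighborhood $\mathcal N$ of the curve can be written as $\xi=\gamma(\omega)+\nu$. Here $\gamma(\omega)$ is the nearest point of the curve, $\nu\perp\gamma'(\omega)$, and $\omega=\omega(\xi)$ is smooth modulo $2\pi$.

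Suppose that a path in $\mathcal N$ starts on the curve and satisfies

$$\xi'=T(\cos\omega(\xi))-\xi+E,\qquad\|E\|\le\delta/2.\tag{20}$$

Then $\xi'=\gamma'(\omega)-\nu+E$, and therefore

$$\tfrac12(\|\nu\|^2)'=-\|\nu\|^2+\nu^TE,\qquad
\omega'=\frac{\gamma'^T\xi'}{\|\gamma'\|^2-\nu^T\gamma''}=1+O(\delta).$$

Fix $\delta$ so small that every such path satisfies

$$\|\nu\|\le\delta/2,\qquad\tfrac12\le\omega'\le2.\tag{21}$$

Fix $\delta_1\in(0,1/4]$ with $\operatorname{Lip}(T)\,\delta_1\le\delta/2$.

*Step 2: encoding the phase in the weights.* For $p\in\mathbb R^3$, let $f_p(\xi)=(1+p^T\xi)^{-1/2}$. Restrict $p$ to a ball about zero so small that $|p^T\xi|\le\delta_1/10$ on $\mathcal N\cup T(\mathbb R)$.

These functions span a dense subspace of the continuous functions on $\mathcal N$, by the standard ridge-function argument [11]. Their partial derivatives in $p$ at zero are uniform limits of finite differences. Those derivatives are nonzero multiples of all the monomials in $\xi$, so Weierstrass' theorem applies.

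Choose $p_1,\dots,p_k$ and real $c_1,\dots,c_k$ such that $k^{-1}\sum_jc_jf_{p_j}$ is within $\delta_1/4$ of $\cos\omega$ on $\mathcal N$. Since $|f_p-1|\le\delta_1/10$, the quotient $\sum_jc_jf_{p_j}/\sum_jf_{p_j}$ is within $\delta_1/2$ of $\cos\omega$.

Set $m=2k$, $p_{k+j}=p_j$, and $c_{k+j}=c_j$. By uniform continuity, there is $\delta_2\in(0,1/10]$ such that

$$\left|\frac{\sum_jc_jw_j^{-1/2}}{\sum_jw_j^{-1/2}}-\cos\omega(\xi)\right|\le\frac{3\delta_1}4\tag{22}$$

whenever

$$\xi\in\mathcal N,\qquad|w_j-1-p_j^T\xi|\le\delta_2\quad(1\le j\le m).\tag{23}$$

*Step 3: the costs.* Let $b_j(\alpha)=1+p_j^TT(\alpha)$, which lies in $[0.9,1.1]$. Put $s_j=1$ for $j\le k$ and $s_j=-1$ for $j>k$. For a large parameter $\Gamma$, define

$$h_j(\alpha,\beta)=\tfrac12(\alpha-c_j)^2+\tfrac12\Gamma^4\beta^2+\Gamma^{-1}s_jb_j(\alpha)\sin(\Gamma^2\beta).$$

In the coordinates $(\alpha,\Gamma^2\beta)$, the Hessian is uniformly $I+O(1/\Gamma)$. Thus $h_j$ is strongly convex for large $\Gamma$. With $B=-\operatorname{diag}(1,\Gamma^4)$, the function $\psi_j(y)=-\nabla h_j(y)-By$ is bounded and Lipschitz. Assumption 4 holds, and $g_j=-\nabla h_j$.

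At $x_a=(\alpha,\beta)$, put $\lambda=\sum_ja_js_jb_j(\alpha)$. The optimality conditions are

$$\alpha=\sum_ja_jc_j+O(1/\Gamma),\qquad\Gamma^4\beta=-\Gamma\lambda\cos(\Gamma^2\beta).$$

Hence $\Gamma^2\beta=O(1/\Gamma)$, $\partial_\alpha h_j=O(1)$, and $\partial_\beta h_j=\Gamma(s_jb_j-\lambda)\cos(\Gamma^2\beta)$. These estimates are uniform in $a\in\Sigma$. Fix $\Gamma$ so large that

$$\Big|\alpha-\sum_ja_jc_j\Big|\le\frac{\delta_1}4,\qquad
\big|\Gamma^{-1}\|g_j(x_a)\|_1-b_j(\alpha)\big|\le|\lambda|+\frac{\delta_2}{10}.\tag{24}$$

The costs are now fixed, independently of the graph, $\varphi$, and the damping.

*Step 4: trapping the solutions.* Write $\theta$ for the common value of the $\theta_i$. Let $\mathcal O_n$ be the nonempty open set of initial data with $\tilde\zeta_j(0)>0$ and

$$\Big|\kappa_j(0)-\sqrt{2\varepsilon\theta\Gamma n\,(1+p_j^T\gamma(0))}\Big|<1,\quad
0<d_j(0)<\frac1n,\quad\|y_j(0)-x_{a(0)}\|<\frac1n.$$

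Choose an arbitrary solution from each $\mathcal O_n$. This sequence is in setting (II). It suffices to prove (19) for all large $n$: since the choices were arbitrary, (19) then holds throughout $\mathcal O_n$ for all large $n$.

Let primes denote derivatives with respect to $\tau=\log(1+t/n)$, and let $\alpha$ be the first coordinate of $x_{a(t)}$. Define

$$w_j=\frac{\kappa_j^2}{2\varepsilon\theta\Gamma(t+n)},\qquad
\xi'=T(\alpha)-\xi,\quad\xi(0)=\gamma(0),\qquad
\chi_j=w_j-1-p_j^T\xi.$$

Then $a_j$ is proportional to $w_j^{-1/2}$, and $\chi_j(0)\to0$. Equations (9) and (17) give

$$\chi_j'=-\chi_j+\Gamma^{-1}\|g_j(x_a)\|_1-b_j(\alpha)+r_j,\tag{25}$$

where $r_j$ is negligible as a function of $t$. Its contribution to $\chi_j$ is bounded by

$$\frac1{t+n}\int_0^t|r_j(s)|\,ds\le\sup_{s\ge0}\int_s^{s+1}|r_j|\longrightarrow0\qquad(n\to\infty).$$

Consider the maximal initial interval on which (23) holds. There $w_j\ge0.8$, so for $j\le k$,

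$$\frac{|a_j-a_{k+j}|}{a_j+a_{k+j}}=\frac{|w_j-w_{k+j}|}{(\sqrt{w_j}+\sqrt{w_{k+j}})^2}\le\frac{2\delta_2}{3.2}.$$

Therefore $|\lambda|\le1.1\cdot2\delta_2/3.2<0.7\delta_2$. By (24) and (25), $|\chi_j|\le0.9\delta_2$ throughout the interval, once $n$ is large.

By (22) and (24), we also have $|\alpha-\cos\omega(\xi)|\le\delta_1$. Thus (20) holds, and (21) keeps $\xi$ within $\delta/2$ of the curve. Both conditions in (23) hold with a fixed margin, so the interval is $[0,\infty)$.

Finally, $y_{i1}-\alpha=o(1)$ uniformly in $t$, and $d\tau/dt=1/(t+n)$. Together with (21), this proves (19). Consensus follows from Lemma 7 in setting (I). □

## 7. An Example

The example in [5] has six agents, with

$$B=\begin{pmatrix}-1&2\\1&-3\end{pmatrix},\quad C=\begin{pmatrix}0\\1\end{pmatrix},\quad
h_i(x)=x_1^2-4x_1x_2+6x_2^2-4\psi_ix_2+3\psi_i^2.$$

Assumption 4 holds with $Q=-K=\operatorname{diag}(2,4)$. Also, $-B^{-1}C=(2,1)^T$ and $h_i(2u,u)=2(u-\psi_i)^2+\psi_i^2$. The following values are exact consequences of Theorem 8.

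For the data $\psi_i=i/2$ of [5] and equal damping ratios, symmetry makes the $\ell^{3/2}$ center equal to the mean $7/4$. The limiting cost is then the optimal value $31.5$ reported there. Such symmetric data cannot reveal the bias.

Now take $\psi=(0,0,0,0,0,26)$ and $\sigma_i=\rho_i$. Equation (15) becomes $5\sqrt u=\sqrt{26-u}$, so $u=1$. On every connected graph, the agents converge to $(2,1)$, whereas the minimizer is $(26/3,13/3)$. The ratio $F(x^\circ)/\min F$ is $189/169\approx1.118$. The gains satisfy $\zeta_i\sim\sqrt{\varepsilon t}$ for $i\le5$ and $\zeta_6\sim5\sqrt{\varepsilon t}$.

If the sixth agent alone raises its damping ratio $\sigma_6/\rho_6$ to $49$, the limit moves to $(26,13)$.

## 8. Conclusion

Under Assumptions 1, 4, and 6, the node-based adaptive algorithm always reaches consensus. With one input, it converges globally to the root of (1), in which the damping acts as a weight. With two or more inputs, any limit must satisfy (15), but the consensus value can instead oscillate in logarithmic time. The oscillating example uses nonquadratic costs and an unspecified finite number of agents. Whether quadratic costs can oscillate, and how few agents suffice, remain open.

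## References

[1] C. Zhou and J. Kurths, "Dynamical weights and enhanced synchronization in adaptive complex networks," *Physical Review Letters*, vol. 96, 164102, 2006.

[2] P. DeLellis, M. di Bernardo, and F. Garofalo, "Novel decentralized adaptive strategies for the synchronization of complex networks," *Automatica*, vol. 45, no. 5, pp. 1312–1318, 2009.

[3] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[4] Y. Zhao, Y. Liu, G. Wen, and G. Chen, "Distributed optimization for linear multiagent systems: edge- and node-based adaptive designs," *IEEE Transactions on Automatic Control*, vol. 62, no. 7, pp. 3602–3609, 2017.

[5] S. Liu, H. Jiang, L. Zhang, and X. Mei, "Distributed adaptive optimization for generalized linear multiagent systems," *Discrete Dynamics in Nature and Society*, Article ID 9181093, 2019.

[6] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 108952, 2020.

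[7] S. Lee, H. Yun, and H. Shim, "Practical synchronization of heterogeneous multi-agent system using adaptive law for coupling gains," in *Proceedings of the American Control Conference*, 2018.

[8] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022; arXiv:2012.14580.

[9] J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, "Consensus dynamics with arbitrary sign-preserving nonlinearities," *Automatica*, vol. 83, 2017; arXiv:1508.02080.

[10] J. L. Vázquez, *The Porous Medium Equation: Mathematical Theory*, Oxford University Press, 2007.

[11] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numerica*, vol. 8, pp. 143–195, 1999.
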